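\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\km}{\kappa_{\mathrm{mon}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Exact thresholds for chaos under revision protocols]{Exact thresholds for chaos under revision protocols\\ in $2\times2$ anti-coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bielawski, Cholewa and Falniowski showed that every $2\times2$ anti-coordination game has revision protocols which are chaotic for a large time step. We determine how large the step has to be. The relevant quantity is the \emph{intensity} of the protocol, that is, the time step multiplied by the Lipschitz constant of the net switch (or imitation) rate. Let $(p,1-p)$ be the symmetric equilibrium and $m=\min\{p,1-p\}$. We prove that some innovative protocol of intensity at most $K$ is Li--Yorke chaotic if and only if $K>\frac12\bigl(1+\sqrt{1+4/m}\bigr)$. For imitative protocols the condition is $K>2/(p(1-p))$. The earlier constructions for $p\ne\frac12$ use $K\ge m^{-2}$. For innovative protocols we also find the exact thresholds for chaos with monotone switch rates and for the presence of all periods. Both are of order $m^{-1/2}$, although no innovative protocol of intensity below $1/(p(1-p))$ can destabilize the equilibrium. For imitative protocols the threshold for all periods is found exactly when $p=\frac12$, and within $2.4\%$ otherwise.
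\end{abstract}

\maketitle

\section{Introduction}

A revision protocol describes how the members of a large population change their actions after comparing payoffs \cite{San}. Under an \emph{imitative} protocol an agent learns of an alternative by meeting someone who uses it. Under an \emph{innovative} protocol the agent considers the alternative directly. In a $2\times2$ anti-coordination game and in continuous time, both kinds lead from every interior state to the mixed equilibrium.

In discrete time this fails. Bielawski, Cholewa and Falniowski \cite{BCF} proved that each such game admits a protocol and a time step $\delta$ for which the equilibrium is repelling, the dynamics is Li--Yorke chaotic, and all periods occur. They gave innovative and imitative constructions, and they asked whether one kind of comparison is less prone to chaos than the other. Existence results cannot rank the two kinds. Nor do they tell a modeler which step sizes are safe. Both matters require a lower bound that holds for all protocols at once, and so we ask:

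\begin{center}
\emph{How strongly must agents react to a payoff difference before chaos becomes possible, and does the answer depend on whether they imitate or innovate?}
\end{center}

The step $\delta$ alone cannot answer this, since dividing $\delta$ by a constant and multiplying the rates by the same constant leaves the dynamics unchanged. We therefore use the \emph{intensity} of a protocol, which is $\delta$ times the Lipschitz constant of its net rate. For a fixed game and a fixed bound on the agents' sensitivity to payoffs, a threshold for the intensity is a threshold for $\delta$.

\head{Our contributions.}
Let $(p,q)$, with $q=1-p$, be the symmetric equilibrium. Put $m=\min\{p,q\}$ and
\begin{equation}\label{eq:kappa}
\kappa=\frac{1+\sqrt{1+4/m}}{2}.
\end{equation}
Our main result, Theorem~\ref{thm:inn}, says that $\kappa$ is the exact threshold for chaos among innovative protocols. Below $\kappa$, every trajectory of every innovative protocol converges to the equilibrium. Above $\kappa$, however slightly, some protocol has topological entropy at least $\frac12\log\kappa$ and a positive Lyapunov exponent on a set of initial states of measure greater than $1-\kappa m$.

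Table~\ref{tab} lists the other thresholds. For comparison, the protocols constructed in \cite{BCF} for $p\neq\frac12$ have intensity at least $m^{-2}$ (Remark~\ref{rem:source}), which is $10^4$ for the game in the last column.

\begin{table}[ht]
\centering\small
\caption{The infimum of the intensities at which each behavior is possible. Asymptotic formulas refer to $m\to0$. The theorems give the exact conditions.}\label{tab}
\begin{tabular}{lllr}
\toprule
Protocols & Behavior & Threshold & $m=0.01$\\
\midrule
innovative & chaos (Thm.~\ref{thm:inn}) & $\kappa$ & $10.5$\\
innovative, monotone & chaos (Thm.~\ref{thm:mon}) & $m^{-1/2}+\frac12+O(m^{1/2})$ & $10.6$\\
innovative & all periods (Thm.~\ref{thm:three}) & $\sim\bigl((1+\sqrt5)/(2m)\bigr)^{1/2}$ & $13.3$\\
innovative & all periods, $p$ repelling (Thm.~\ref{thm:three}) & $1/(pq)$ & $101.0$\\
imitative & chaos (Thm.~\ref{thm:imit}) & $2/(pq)$ & $202.0$\\
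imitative & all periods, $p$ repelling (Thm.~\ref{thm:imit}) & $c/(pq)$, $2.25\le c\le2.303$ & $227$--$233$\\
\bottomrule
\end{tabular}
\end{table}

Two conclusions follow. First, measured by intensity, innovation is more prone to chaos than imitation in every game, and the ratio of the two thresholds is unbounded as $m\to0$. Second, local stability analysis finds the right threshold for imitation but misses it for innovation. Between $\kappa$ and $1/(pq)$ the equilibrium is attracting for \emph{every} innovative protocol, and yet chaos is possible. The reason is that innovative agents do not slow down near the boundary of the simplex. The oscillations that need the least intensity are therefore the widest ones, and these are invisible from the equilibrium.

The lower bounds hold for all Lipschitz protocols of the given kind. As in \cite{BCF}, the protocols that match them depend on the game. The last row of the table is the only threshold that we do not determine exactly, except when $p=\frac12$.

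\head{Related work.}
The closest work is \cite{BCF}. We take from it the model, the use of the symmetry $x\mapsto1-x$, and the idea of prescribing a piecewise linear update map and reading off the rates. Falniowski and Mertikopoulos \cite{FM} proved that pairwise proportional imitation and exponential weights converge up to the normalized step $2/(pq)$, and they found chaos for larger steps in a range of games. The first part of Theorem~\ref{thm:imit} extends their bound for proportional imitation to all imitative protocols, in the spirit of the enveloping method for population models \cite{Cull}. Invariant measures for chaotic multiplicative weights dynamics are studied in \cite{BCFMP}.

Chaos in Euler discretizations of scalar equations goes back to Yamaguti and Matano \cite{YM}. For non-Lipschitz equations it can occur at arbitrarily small steps \cite{Maeda,MY}, so some bound on sensitivity is needed for a threshold to exist. Lower bounds on the Lipschitz constant of a difference equation with a cycle of given period appear in \cite{BFM}. It is well known that a map with a corner can pass directly from stability to chaos \cite{NY}, and our constructions use this effect. Our question is modeled on the exact discount factor restriction for period three in optimal growth theory, due to Mitra \cite{Mitra} and to Nishimura and Yano \cite{NiYa}. We know of no earlier result of this type for revision protocols.

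Section~\ref{sec:set} describes the model, and Section~\ref{sec:tools} collects the tools. Sections~\ref{sec:inn}--\ref{sec:three} treat innovative protocols, and Section~\ref{sec:imit} treats imitative ones. Each of these four sections states a theorem and outlines its proof. The full proofs are in the appendices.

\section{Settings}\label{sec:set}

\head{Game.}
A continuum of agents is randomly matched to play a symmetric game with actions $A$ and $B$. If a share $x\in[0,1]$ plays $A$, the payoffs are $u_A(x)=ax+b(1-x)$ and $u_B(x)=cx+d(1-x)$, where $a<c$ and $d<b$. Hence
\[
u_A(x)-u_B(x)=(c-a+b-d)(p-x),\qquad p=\frac{b-d}{c-a+b-d}\in(0,1).
\]
Throughout, $q=1-p$ and $m=\min\{p,q\}$.

\head{Protocols and dynamics.}
Switch rates $\rho_{AB},\rho_{BA}\ge0$ and a step $\delta>0$ define the update map
\[
F(x)=x+\delta\bigl[(1-x)\rho_{BA}(x)-x\rho_{AB}(x)\bigr].
\]
We regard $\delta$ as part of the protocol, and we always require $F([0,1])\subset[0,1]$. We use the two classes of \cite{BCF}.
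\begin{itemize}
\item A protocol is \emph{innovative} if its switch rates are Lipschitz and $\rho_{ij}>0$ exactly when $u_j>u_i$. We then put $s=\delta(\rho_{BA}-\rho_{AB})$.
\item A protocol is \emph{imitative} if $\rho_{BA}=x\,r_{BA}$ and $\rho_{AB}=(1-x)\,r_{AB}$, where the imitation rates $r_{ij}$ are Lipschitz and $r_{BA}-r_{AB}$ has the sign of $u_A-u_B$. We then put $s=\delta(r_{BA}-r_{AB})$.
\end{itemize}
We call $s$ the \emph{response} of the protocol. In both cases $\sgn s(x)=\sgn(p-x)$ and
\begin{equation}\label{eq:F}
F(x)=x+w(x)s(x),\qquad
w(x)=\begin{cases}
1-x&\text{(innovative, $x<p$)},\\
x&\text{(innovative, $x\ge p$)},\\
x(1-x)&\text{(imitative)}.
\end{cases}
\end{equation}
The only fixed point of an innovative map is $p$. An imitative map also fixes $0$ and $1$.

Conversely, let $s$ be Lipschitz with $\sgn s(x)=\sgn(p-x)$ and $|s|\le1$. Then $s$ is the response of a protocol of either class, for any $\delta$: use the rates $[\pm s]_+/\delta$. The bound $|s|\le1$ ensures that $F$ maps $[0,1]$ into itself.

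\head{Intensity.}
The \emph{intensity} of a protocol is the Lipschitz constant of $s$. If the net rate has Lipschitz constant $L$ as a function of the payoff difference, the intensity equals $\delta L(c-a+b-d)$. A \emph{$K$-protocol} is a protocol of intensity at most $K$. Such a protocol satisfies $|s(x)|\le K|x-p|$. A protocol is \emph{monotone} if $s$ is nonincreasing, so that a larger payoff advantage never produces a smaller net rate.

Renaming the actions replaces $p$ by $q$ and $s(x)$ by $-s(1-x)$. This \emph{reflection} conjugates the update maps and preserves the class, the intensity and monotonicity.

\begin{remark}\label{rem:source}
Let $p<\frac12$. The innovative protocol of \cite[Theorem~1]{BCF} has $|s'(p+)|=p^{-2}$, and the imitative one has $|s'(p-)|=(2-p)/(p^2q)$. The protocols of \cite[Theorems~2 and~3]{BCF} have $|s'(p-)|=4\delta p^{-2}$, and chaos is proved for steps that exceed $\frac12$. So all of them have intensity at least $m^{-2}$.
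\end{remark}

\section{Tools from one-dimensional dynamics}\label{sec:tools}

Let $f$ be a continuous self-map of a compact interval. An \emph{$n$-cycle} is a periodic orbit of least period $n$. A pair $x,x'$ is \emph{scrambled} if $|f^n(x)-f^n(x')|$ has lower limit zero and positive upper limit. The map is \emph{Li--Yorke chaotic} if there is an uncountable set in which any two distinct points form a scrambled pair. A fixed point is \emph{attracting} if it has a forward invariant neighborhood in which all trajectories converge to it. It is \emph{repelling} if it has a neighborhood which every other trajectory leaves at some time. The \emph{Lyapunov exponent} at $x$ is $\lim\frac1n\log|(f^n)'(x)|$. We use four classical facts.

\begin{itemize}
\item[(D1)] A map with a $3$-cycle has cycles of all periods and is Li--Yorke chaotic \cite{LY}. A map with positive topological entropy is Li--Yorke chaotic; see \cite{Ruette}.
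\item[(D2)] If $f$ has no $2$-cycle, then every trajectory converges to a fixed point \cite{Coppel}.
\item[(D3)] If $f$ has a $4$-cycle, then it has a \emph{simple} one, that is, a $4$-cycle $x_1<x_2<x_3<x_4$ in which $f$ exchanges the sets $\{x_1,x_2\}$ and $\{x_3,x_4\}$; see \cite[Chapter~VII]{BC} or \cite[Chapter~2]{ALM}.
\item[(D4)] If $f$ is piecewise linear with all slopes of modulus at least $\sigma>1$, then it has entropy at least $\log\sigma$ \cite{MS} and an absolutely continuous invariant probability measure \cite{LaY}.
\end{itemize}

Suppose that $f$ has no $4$-cycle. By (D2) applied to $f^2$, every trajectory converges to a fixed point or to a $2$-cycle. Since $f$ is injective on the fixed points of $f^2$, the limits of $|f^n(x)-f^n(x')|$ along even and odd $n$ are both zero or both positive. So \emph{a map without a $4$-cycle has no scrambled pair}.

The next proposition is our main tool for innovative protocols. Its first part turns the existence of an orbit into a set of inequalities. Its second part shows that stretching a cycle away from the equilibrium never requires more intensity.

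\begin{proposition}\label{prop:tool}
Let $w$ be the innovative weight in \eqref{eq:F}.
\begin{enumerate}
\item Let $E\subset[0,1]\setminus\{p\}$ be a finite union of points and closed intervals which meets both sides of $p$. Let $f\colon E\to[0,1]$ satisfy $\sgn(f(x)-x)=\sgn(p-x)$. Put $s_f(x)=(f(x)-x)/w(x)$ on $E$ and $s_f(p)=0$. An innovative $K$-protocol with $F|_E=f$ exists if and only if $s_f$ is $K$-Lipschitz on $E\cup\{p\}$. If $s_f$ is also nonincreasing, the protocol can be chosen monotone.
\item Let $O\ne\{p\}$ be a cycle of an innovative $K$-protocol $F$. Let $H(x)=p+t(x-p)$ with $t\ge1$ and $H(O)\subset[0,1]$. Then some innovative $K$-protocol agrees with $H\circ F\circ H^{-1}$ on $H(O)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Necessity is clear. For sufficiency, extend $s_f$ linearly across the gaps of $E\cup\{p\}$ and by constants beyond its extreme points. Since $f(E)\subset[0,1]$, we have $|s_f|\le1$. The extension keeps this bound, the signs, the Lipschitz constant and monotonicity.

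(2) Put $f=H\circ F\circ H^{-1}$ on $H(O)$. If $p-z\in O$ with $z>0$, then
\[
s_f(p-tz)=t\,\theta(z)\,s(p-z),\qquad\text{where }\theta(z)=\frac{q+z}{q+tz}.
\]
For $z\in[0,p]$ we have
\[
z|\theta'(z)|=\frac{qz(t-1)}{(q+tz)^2}\le\frac{z(t-1)}{q+tz}=1-\theta(z).
\]
Since $|s(p-z)|\le Kz$, the derivative of $\theta(z)s(p-z)$ has modulus at most $K\theta+K(1-\theta)=K$ almost everywhere. Hence $s_f$ is $K$-Lipschitz at the points of $H(O)\cup\{p\}$ in $[0,p]$. By reflection the same holds in $[p,1]$, and part (1) applies.
\end{proof}

\section{The onset of chaos for innovative dynamics}\label{sec:inn}

The number $\kappa$ from \eqref{eq:kappa} is the positive root of $\kappa(\kappa-1)m=1$. It satisfies $2\le\kappa\le1/m$.

\begin{theorem}\label{thm:inn}
For every $2\times2$ anti-coordination game the following hold.
\begin{enumerate}
\item If $K<\kappa$, then every trajectory of every innovative $K$-protocol converges to $p$.
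\item Some innovative $\kappa$-protocol has a $2$-cycle. None has a $4$-cycle, so none is Li--Yorke chaotic.
\item If $K>\kappa$, then some innovative $K$-protocol is Li--Yorke chaotic. It can be chosen to have cycles of all even periods, entropy at least $\frac12\log\kappa$, an absolutely continuous invariant probability measure, and Lyapunov exponent $\frac12\log\kappa$ at all but countably many points of an interval of length greater than $1-\kappa m$.
\end{enumerate}
\end{theorem}

Thus the worst-case behavior changes abruptly at $\kappa$. Moreover $1-\kappa m\to1$ as $m\to0$, so in very asymmetric games the chaos in (3) is seen from most initial states.

\subsection{Skeleton of the proof of Theorem~\ref{thm:inn}}
By reflection we may assume $p\le\frac12$. The details are in Appendix~\ref{app:inn}.

\head{Step 1. The least intensity of an oscillation.}
For $0\le x<p<y\le1$ define
\begin{equation}\label{eq:PQ}
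P(x,y)=\frac{y-x}{(1-x)(p-x)},\qquad Q(x,y)=\frac{y-x}{y(y-p)}.
\end{equation}
For an innovative $K$-protocol, $F(x)=y$ implies $P(x,y)\le K$, and $F(y)=x$ implies $Q(x,y)\le K$. By Proposition~\ref{prop:tool}(1), the pair $\{x,y\}$ is a $2$-cycle of some innovative $K$-protocol exactly when both inequalities hold.

\begin{lemma}\label{lem:pair}
Let $p\le\frac12$. Then $\max\{P,Q\}\ge\kappa$. Equality holds only at $(x,y)=(0,\kappa p)$, and there $P=Q=\kappa$.
\end{lemma}

\head{Step 2. No chaos up to the threshold.}
Lemma~\ref{lem:pair} and (D2) give part (1). A simple $4$-cycle contains a pair with $\max\{P,Q\}\le K$ and $\min\{P,Q\}<K$. Lemma~\ref{lem:pair} excludes this for $K=\kappa$, which gives part (2).

\head{Step 3. Turning an oscillation into chaos.}
When both inequalities of Step 1 are strict, there is room to insert an expanding map next to the $2$-cycle. Put
\begin{equation}\label{eq:gamma}
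\beta_1=\frac{1-y}{1-x},\qquad\beta_2=\frac xy,\qquad\gamma_1=K(1-x)-\beta_1,\qquad\gamma_2=Ky-\beta_2.
\end{equation}

\begin{lemma}\label{lem:implant}
Let $p\in(0,1)$, $0<x<p<y<1$ and $\max\{P(x,y),Q(x,y)\}<K$. Then $\gamma_1,\gamma_2>0$ and $\gamma_1\gamma_2>1$. Let $g\colon[0,1]\to[0,1]$ be continuous and piecewise linear with slopes $\pm\sigma$, where $1<\sigma<\gamma_1\gamma_2$. Then there are an innovative $K$-protocol and an interval $J\subset(0,p)$ such that $F(J)\subset(p,1)$, $F^2(J)\subset J$, and $F^2|_J$ is affinely conjugate to $g$. The map $F$ has entropy at least $\frac12\log\sigma$, an absolutely continuous invariant probability measure, and Lyapunov exponent $\frac12\log\sigma$ at all but countably many points of $[y,1]$.

If in addition $\sigma<\gamma_1\beta_2$, the protocol can be chosen monotone.
\end{lemma}

Near the pair $(0,\kappa p)$ we have $\gamma_1\gamma_2>\kappa$. So we can take $\sigma=\kappa$, which gives part (3).

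\section{Monotone protocols}\label{sec:mon}

It is noted in \cite{BCF} that rates which do not grow with the payoff difference are hard to interpret. The protocol in Theorem~\ref{thm:inn}(3) is open to this objection. We now find the threshold for monotone protocols. Define
\[
C(x,y)=\frac{y}{x(1-x)}+\frac{1-y}{(1-x)^2},\qquad D(x,y)=\frac{1-x}{y(1-y)}+\frac{x}{y^2},
\]
and
\begin{equation}\label{eq:km}
\km=\inf_{0<x<p<y<1}\max\bigl\{P,\,Q,\,\min\{C,D\}\bigr\}.
\end{equation}
Reflection sends $(x,y)$ to $(1-y,1-x)$, and it exchanges $P$ with $Q$ and $C$ with $D$. So $\km$ depends only on $m$.

\begin{theorem}\label{thm:mon}
For every $2\times2$ anti-coordination game the following hold.
\begin{enumerate}
\item If $K\le\km$, then no monotone innovative $K$-protocol has a $4$-cycle, so none is Li--Yorke chaotic.
\item If $K>\km$, then some monotone innovative $K$-protocol is Li--Yorke chaotic and has an absolutely continuous invariant probability measure.
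\item If $m\le\frac18$, then $\km$ is the smallest positive root of $K^2m(1-Km)=1$.
\end{enumerate}
\end{theorem}

By (3), both $\kappa$ and $\km$ equal $m^{-1/2}+\frac12+O(m^{1/2})$ as $m\to0$. In very asymmetric games monotonicity therefore gives almost no protection against chaos.

\subsection{Skeleton of the proof of Theorem~\ref{thm:mon}}
The details are in Appendix~\ref{app:mon}.

\head{Step 1. A $4$-cycle yields a pair.}
In a simple $4$-cycle the map preserves order on one side of $p$ and reverses it on the other. Monotonicity limits the slope on the first side, and the intensity limits it on the second. Comparing the two limits gives the next lemma, and with it part (1).

\begin{lemma}\label{lem:four}
If a monotone innovative $K$-protocol has a $4$-cycle, then $K>\km$.
\end{lemma}

\head{Step 2. A pair yields chaos.}
The inequality $C<K$ is equivalent to $\gamma_1\beta_2>1$. So the monotone case of Lemma~\ref{lem:implant} applies to a tent map, which gives part (2).

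\head{Step 3. Evaluating the infimum.}
For $p\le\frac18$ we show that the infimum in \eqref{eq:km} is approached as $x\to0$ with $y=\km\,p$. This gives part (3).

\section{All periods and a repelling equilibrium}\label{sec:three}

Theorem~1 of \cite{BCF} gives more than chaos: all periods occur and $p$ is repelling. For innovative protocols we can determine the intensity that each of these properties needs. For $K\ge1+\sqrt3$ put
\[
\alpha(K)=\frac{K+1+\sqrt{5K^2-2K+1}}{2K^2(K-1)},\qquad
\omega(K)=\frac{2K+1}{K(K+1)}\cdot\frac{2}{K-1+\sqrt{(K-1)^2-\frac{4K}{K+1}}}.
\]

\begin{theorem}\label{thm:three}
For every $2\times2$ anti-coordination game the following hold.
\begin{enumerate}
\item Some innovative $K$-protocol has cycles of all periods if and only if
\[
K\ge1+\sqrt3\qquad\text{and}\qquad\alpha(K)\le m\le1-\omega(K).
\]
\item If $K<1/(pq)$, then $p$ is attracting for every innovative $K$-protocol.
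\item If $K\ge1/(pq)$, then some innovative $K$-protocol is Li--Yorke chaotic, has cycles of all periods, and has $p$ as a repelling fixed point.
\end{enumerate}
\end{theorem}

For $K\ge4$ we have $\omega(K)<\frac12$, so the condition in (1) reduces to $\alpha(K)\le m$. The least admissible $K$ is therefore asymptotic to $\bigl((1+\sqrt5)/(2m)\bigr)^{1/2}$ as $m\to0$. Parts (2) and (3) show that $1/(pq)$ is the least intensity at which the full conclusion of \cite[Theorem~1]{BCF} can hold for an innovative protocol.

Since $\kappa\le1/m<1/(pq)$, Theorems~\ref{thm:inn} and~\ref{thm:three} have the following consequence.

\begin{corollary}
In every $2\times2$ anti-coordination game the interval $(\kappa,1/(pq))$ is nonempty. For $K$ in this interval the equilibrium is attracting for all innovative $K$-protocols, and one of them has a positive Lyapunov exponent on a set of measure greater than $1-\kappa m$.
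\end{corollary}

\subsection{Skeleton of the proof of Theorem~\ref{thm:three}}
The details are in Appendix~\ref{app:three}.

\head{Step 1. Cycles of one orientation.}
Call a $3$-cycle $x_1<x_2<x_3$ \emph{increasing} if $x_1\mapsto x_2\mapsto x_3\mapsto x_1$. By Proposition~\ref{prop:tool}(2) we may stretch such a cycle until $x_1=0$ or $x_3=1$. Both cases can then be solved explicitly.

\begin{proposition}\label{prop:three}
Let $p\in(0,1)$. Some innovative $K$-protocol has an increasing $3$-cycle if and only if $K\ge1+\sqrt3$ and $\omega(K)\le p\le1-\alpha(K)$.
\end{proposition}

\head{Step 2. Both orientations.}
Every $3$-cycle is increasing or is the reflection of an increasing one. The inequality $\alpha\le\omega$ lets us merge the two resulting conditions into the one in part (1).

\head{Step 3. Stability of the equilibrium.}
We measure the distance from $p$ in units of $p$ on the left and in units of $q$ on the right. Near $p$ this distance decreases when $K<1/(pq)$. When $K\ge1/(pq)$ it can be made to increase without disturbing a given $3$-cycle. This gives parts (2) and (3).

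\section{The onset of chaos for imitative dynamics}\label{sec:imit}

The imitative weight $x(1-x)$ is concave, and this reverses the picture. The oscillations that need the least intensity are now the narrow ones around $p$. Let
\[
k_0=\frac{1+\sqrt{13}}2=2.3027\ldots
\]
be the positive root of $(k+1)(k-2)=1$.

\begin{theorem}\label{thm:imit}
For every $2\times2$ anti-coordination game the following hold.
\begin{enumerate}
\item If $K\le2/(pq)$, then every trajectory of every imitative $K$-protocol converges to $p$ or reaches $\{0,1\}$ in finitely many steps. In particular, there is no Li--Yorke chaos.
\item If $K>2/(pq)$, then some monotone imitative $K$-protocol is Li--Yorke chaotic, has an absolutely continuous invariant probability measure, and has $p$ repelling.
\item If $K>k_0/(pq)$, then some imitative $K$-protocol has cycles of all periods and has $p$ repelling.
\item If $K\le9/(4pq)$, then no imitative $K$-protocol has a $3$-cycle. For $p=\frac12$ this holds for all $K\le k_0/(pq)=2(1+\sqrt{13})$.
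\end{enumerate}
\end{theorem}

\begin{remark}
One might let an innovating agent first draw one of the two actions uniformly, and measure the intensity of the rate that applies after the draw. This would double all the innovative thresholds. Since $2\kappa<2/(pq)$, innovation would still be more prone to chaos in every game.
\end{remark}

\subsection{Skeleton of the proof of Theorem~\ref{thm:imit}}
The details are in Appendix~\ref{app:imit}.

\head{Step 1. Excluding $2$-cycles.}
Jensen's inequality for $x(1-x)$ shows that a $2$-cycle forces $K>2/(pq)$. With (D2) this gives part (1).

\head{Step 2. Constructions near the equilibrium.}
Close to $p$ the weight is nearly constant, so we can insert a small copy of a map with two linear pieces. Two choices of slopes give parts (2) and (3).

\head{Step 3. Excluding $3$-cycles.}
The weight is quadratic, so its values at $p$ and at two points of a $3$-cycle determine its value at the third point. This gives the following lemma, which is part (4).

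\begin{lemma}\label{lem:imit3}
An imitative $K$-protocol with a $3$-cycle has $Kpq>\frac94$. If $p=\frac12$, it has $Kpq>k_0$.
\end{lemma}

\section{Conclusions and future work}

In very asymmetric games, the chaos found in \cite{BCF} needs far less intensity than the original constructions use. Order $m^{-1/2}$ suffices for innovation and order $m^{-1}$ for imitation, and the thresholds $\kappa$ and $2/(pq)$ cannot be lowered. For a modeler who knows only the sensitivity $L$ of the agents, the steps
\[
\delta<\frac{\kappa}{L(c-a+b-d)}
\]
are exactly those which guarantee convergence of every innovative protocol. A bound derived from the local stability of the equilibrium is too optimistic by a factor of order $m^{-1/2}$.

Three questions remain. We have not found the exact threshold for period three under imitation when $p\neq\frac12$. We do not know the largest entropy that a $K$-protocol can have. Finally, our arguments are one-dimensional, and thresholds for three or more actions would need different methods.

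\appendix

\section{Proofs from Section~\ref{sec:inn}}\label{app:inn}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
A dilation about $p$ by a factor $t>1$ preserves the ratios $(y-x)/(p-x)$ and $(y-x)/(y-p)$, and it strictly increases $1-x$ and $y$. So it strictly decreases both $P$ and $Q$. It is therefore enough to consider pairs with $x=0$ or $y=1$.

If $x=0$, then $P=y/p$ is increasing in $y$ and $Q=1/(y-p)$ is decreasing. Both equal $\kappa$ at $y=\kappa p\in(p,1]$. If $y=1$ and $x>0$, then $P=1/(p-x)>1/p\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implant}]
Dividing the identity
\[
(p-x)P+(y-p)Q=(y-x)\Bigl(\frac1{1-x}+\frac1y\Bigr)
\]
by $y-x$ shows that $K>\frac1{1-x}+\frac1y$. Since $\beta_1,\beta_2<1$, we get $\gamma_1>(1-x)/y$ and $\gamma_2>y/(1-x)$. Hence $\gamma_1\gamma_2>1$.

Choose $\theta\in(0,\gamma_1)$ with $\sigma/\theta<\gamma_2$. If $\sigma<\gamma_1\beta_2$, require also $\sigma/\theta<\beta_2$. For small $\eps>0$ let $J=[x,x+\eps]$ and $J'=[y-\theta\eps,y]$, and define
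\[
f(x+\eps t)=y-\theta\eps t,\qquad f(y-\theta\eps t)=x+\eps g(t),\qquad t\in[0,1].
\]
Extend $f$ continuously to $[y,1]$ as a nonconstant affine map into $J$. Its slope there is $O(\eps)$. Let $E=J\cup J'\cup[y,1]$.

For $\xi\in E$ we have $s_f(\xi)=1-(1-f(\xi))/(1-\xi)$ to the left of $p$, and $s_f(\xi)=f(\xi)/\xi-1$ to the right. Differentiating gives, uniformly as $\eps\to0$,
\[
s_f'(\xi)=O(\eps)+\begin{cases}
-(\theta+\beta_1)/(1-x)&\text{on }J,\\
(\pm\sigma/\theta-\beta_2)/y&\text{on }J',\\
-x/\xi^2&\text{on }[y,1].
\end{cases}
\]
The difference quotients of $s_f$ across the gaps between $J$ and $p$, and between $p$ and $J'$, are $-P+O(\eps)$ and $-Q+O(\eps)$. By \eqref{eq:gamma} and the choice of $\theta$, all these leading terms lie in a compact subset of $(-K,K)$. For the third line we use $x\le x/\xi^2\le\beta_2/y<K$. If $\sigma/\theta<\beta_2$, they lie in a compact subset of $(-K,0)$. So for small $\eps$, Proposition~\ref{prop:tool}(1) gives an innovative $K$-protocol with $F|_E=f$, and in the latter case a monotone one.

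By construction $F^2(x+\eps t)=x+\eps g(t)$. By (D4), $F^2$ has entropy at least $\log\sigma$, and $F^2|_J$ has an absolutely continuous invariant probability measure $\mu$. Then $\frac12(\mu+F_*\mu)$ is invariant for $F$ and absolutely continuous. Finally, $F$ maps $[y,1]$ into $J$, and it is piecewise affine with nonzero slopes on $E$. So only countably many trajectories from $[y,1]$ meet an endpoint of an affine piece. All the others have Lyapunov exponent $\frac12\log\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inn}]
Let $p\le\frac12$.

(1) A $2$-cycle has one point on each side of $p$, so Lemma~\ref{lem:pair} excludes it when $K<\kappa$. By (D2), every trajectory converges to the only fixed point $p$.

(2) By Proposition~\ref{prop:tool}(1), $\{0,\kappa p\}$ is a $2$-cycle of some $\kappa$-protocol. Suppose that a $\kappa$-protocol has a $4$-cycle. By (D3) it has a simple one. Since $F(x_2)>x_2$ and $F(x_3)<x_3$, we have $x_2<p<x_3$. There are two possible patterns, which are reflections of each other:
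\begin{equation}\label{eq:patterns}
x_1\mapsto x_4\mapsto x_2\mapsto x_3\mapsto x_1\qquad\text{or}\qquad x_1\mapsto x_3\mapsto x_2\mapsto x_4\mapsto x_1.
\end{equation}
In the first, $P(x_1,x_3)<P(x_1,x_4)\le\kappa$ and $Q(x_1,x_3)\le\kappa$. In the second, $P(x_2,x_4)\le\kappa$ and $Q(x_2,x_4)<Q(x_1,x_4)\le\kappa$. Both contradict Lemma~\ref{lem:pair}.

(3) Let $K>\kappa$. At $(x,y)=(0,\kappa p)$ we have $P=Q=\kappa<K$ and
\[
\gamma_1\gamma_2=(K-1+\kappa p)\,K\kappa p>(\kappa-1)\kappa^2p=\kappa.
\]
These strict inequalities persist at a nearby pair with $x>0$ and $p<y<\kappa p$. Apply Lemma~\ref{lem:implant} to this pair, with $\sigma=\kappa$ and $g(t)=\dist(\kappa t,2\mathbb Z)$.

Since $\kappa\ge2$, the map $g$ sends both $[0,1/\kappa]$ and $[1/\kappa,2/\kappa]$ onto $[0,1]$. It therefore has cycles of all periods. As $J$ and $F(J)$ are disjoint, an $n$-cycle of $g$ gives a $2n$-cycle of $F$. Chaos follows from (D1), and the interval $[y,1]$ has length greater than $1-\kappa p$.
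\end{proof}

\section{Proofs from Section~\ref{sec:mon}}\label{app:mon}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
By (D3) and reflection we may assume that there is a cycle $x_1<x_2<p<x_3<x_4$ with the first pattern in \eqref{eq:patterns}. Then $s(x_3)=x_1/x_3-1$ and $s(x_4)=x_2/x_4-1$. Monotonicity gives $x_2/x_4\le x_1/x_3$. Hence $x_1>0$ and
\[
\frac{x_4-x_3}{x_2-x_1}\ge\frac{x_3}{x_1}.
\]
On the other side of $p$,
\[
s(x_1)-s(x_2)=\frac{1-x_3}{1-x_2}-\frac{1-x_4}{1-x_1}
=\frac{x_4-x_3}{1-x_1}+\frac{(1-x_3)(x_2-x_1)}{(1-x_1)(1-x_2)}.
\]
Dividing by $x_2-x_1$, we obtain
\[
K\ge\frac{x_3}{x_1(1-x_1)}+\frac{1-x_3}{(1-x_1)(1-x_2)}>C(x_1,x_3).
\]
Also $P(x_1,x_3)<P(x_1,x_4)\le K$ and $Q(x_1,x_3)\le K$. The function $Q$ is strictly decreasing in its first argument. So for $x$ slightly larger than $x_1$, all of $P$, $Q$ and $C$ are less than $K$ at $(x,x_3)$. Thus $\km<K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
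Part (1) is Lemma~\ref{lem:four}.

(2) Let $K>\km$. After a reflection if necessary, there is a pair $0<x<p<y<1$ at which $P$, $Q$ and $C$ are less than $K$. Multiplying $C<K$ by $1-x$ gives $\gamma_1>y/x$, that is, $\gamma_1\beta_2>1$. Since also $\gamma_1\gamma_2>1$, we can choose $\sigma$ with
\[
1<\sigma<\min\{2,\gamma_1\beta_2,\gamma_1\gamma_2\}.
\]
Apply Lemma~\ref{lem:implant} to $g(t)=\sigma\min\{t,1-t\}$, and then (D1).

(3) Let $p=m\le\frac18$. The function $\chi(K)=K^2p(1-Kp)$ is increasing on $(0,1/(2p)]$. We have $\chi(1)<1$ and $\chi(1/(2p))=1/(8p)\ge1$. So the smallest positive root $K_1$ of $\chi=1$ satisfies $K_1>1$ and $K_1p\le\frac12$.

Take $y=K_1p$ and let $x\to0$. Then
\[
P\to K_1,\qquad D\to\frac1{K_1p(1-K_1p)}=K_1,\qquad Q\to\frac1{(K_1-1)p}.
\]
The last limit is at most $K_1$, because $K_1^2p=1/(1-K_1p)\ge1+K_1p$. Thus $\km\le K_1$.

Suppose that $\km<K_1$. Then there are $K\in(1,K_1)$ and a pair $(x,y)$ at which $P$, $Q$ and $\min\{C,D\}$ are at most $K$. From $P\le K$ we get $y\le x+K(p-x)\le Kp<\frac12$. We show that $\chi(K)\ge1$, which is a contradiction.

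If $D\le K$, then $y<\frac12$ gives
\[
K\ge D\ge\frac{1}{y(1-y)}\ge\frac1{Kp(1-Kp)},
\]
so $\chi(K)\ge1$. If $C\le K$, we add the inequalities
\[
Kx\ge xC\ge\frac{y+x(1-y)}{1-x}\qquad\text{and}\qquad K(p-x)\ge(p-x)P=\frac{y-x}{1-x}
\]
to obtain $Kp\ge y(2-x)/(1-x)\ge2y$. Moreover $K\ge Q>1/y$. Hence $K^2p>2$. Since $1-Kp>\frac12$, we get $\chi(K)>1$.
\end{proof}

\section{Proofs from Section~\ref{sec:three}}\label{app:three}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
We begin with some elementary facts. Put
\[
p_0=\frac1K+\frac1{K+1},\qquad\psi(z)=\frac{Kz^2}{1+Kz}.
\]
The function $\psi$ is increasing for $z>0$. The condition $K\ge1+\sqrt3$ is equivalent to $K^2\ge2(K+1)$, and also to $p_0\le1-1/K$.

Consider the inequality
\begin{equation}\label{eq:alpha}
q+\frac1K\le\psi(Kq).
\end{equation}
It can be rewritten as $K^3(K-1)q^2-K(K+1)q-1\ge0$. For $K\ge1+\sqrt3$ it therefore holds exactly when $q\ge\alpha(K)$. It holds at $q=1/K$, so $\alpha(K)\le1/K$.

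Consider next the inequality
\begin{equation}\label{eq:tau}
K-1\ge\frac1t+\frac{Kt}{K+1},\qquad t\in(0,1].
\end{equation}
Its right-hand side is decreasing in $t$. Looking at $t=1$, we see that \eqref{eq:tau} has a solution exactly when $K\ge1+\sqrt3$. Solving the quadratic shows that the solutions then form the interval $[\omega(K)/p_0,1]$. In summary,
\begin{equation}\label{eq:chain}
\omega(K)\le p_0\le1-\frac1K\le1-\alpha(K)\qquad\text{for }K\ge1+\sqrt3.
\end{equation}

\emph{Necessity.} An increasing $3$-cycle satisfies $x_1<x_2<p<x_3$. By Proposition~\ref{prop:tool}(2) we may assume that $x_3=1$ or $x_1=0$.

Suppose that $x_3=1$, and write $z_i=1-x_i$. Then $s(x_1)=1-z_2/z_1$, $s(x_2)=1$ and $s(1)=-z_1$. The Lipschitz condition, applied between consecutive points of $x_1,x_2,p,1$, gives
\[
z_2\le\psi(z_1),\qquad z_2\ge q+\frac1K,\qquad z_1\le Kq.
\]
Hence $(z_1+1)/K\le q+1/K\le\psi(z_1)$. The outer inequality gives
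\[
K^2\ge\Bigl(1+\frac1{z_1}\Bigr)\Bigl(K+\frac1{z_1}\Bigr)\ge2(K+1),
\]
so $K\ge1+\sqrt3$. From $z_1\le Kq$ we get \eqref{eq:alpha}, so $p\le1-\alpha(K)$. From $z_1\le1$ we get $q+1/K\le K/(K+1)$, so $p\ge p_0\ge\omega(K)$.

Suppose that $x_1=0$. Then $s(x_3)=-1$, so $x_3\ge p+1/K$, and in particular $p\le1-1/K$. If $p\ge p_0$, then $K\ge1+\sqrt3$, and \eqref{eq:chain} gives the claim. Otherwise put $t=p/p_0<1$ and $x_*=t/(K+1)$. Since $s(0)=x_2$, we have
\[
s(x_2)\le\min\{(K+1)x_2,\,K(p-x_2)\}.
\]
Both terms of the minimum equal $t$ when $x_2=x_*$. We claim that
\begin{equation}\label{eq:peak}
x_3\le x_*+(1-x_*)t.
\end{equation}
If $x_2\le x_*$, this follows from $1-x_3=(1-x_2)(1-s(x_2))\ge(1-x_*)(1-t)$. If $x_2\ge x_*$, then $x_3\le G(x_2)$, where $G(\xi)=\xi+K(1-\xi)(p-\xi)$. The function $G$ is convex and $G(p)=p<x_3$. So $x_3\le G(x_*)$, which is \eqref{eq:peak}.

We conclude that $x_*+(1-x_*)t\ge p+1/K$. After substituting $p=tp_0$, this is exactly \eqref{eq:tau}. Hence $K\ge1+\sqrt3$ and $\omega(K)\le p<p_0\le1-\alpha(K)$.

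\emph{Sufficiency.} Let $K\ge1+\sqrt3$. By \eqref{eq:chain}, the three ranges below cover $[\omega(K),1-\alpha(K)]$. In each range we give a cycle and the values of $s_f$ at $x_1,x_2,p,x_3$.
\begin{itemize}
\item For $\omega(K)\le p\le p_0$, let $t=p/p_0$ and $x_*=t/(K+1)$. Take the cycle $(0,\,x_*,\,x_*+(1-x_*)t)$. The values are $x_*,\,t,\,0,\,-1$, and $x_3\ge p+1/K$ by \eqref{eq:tau}.
\item For $p_0\le p\le1-1/K$, take the cycle $(0,\,\frac1{K+1},\,1)$. The values are $\frac1{K+1},\,1,\,0,\,-1$.
\item For $1-1/K\le p\le1-\alpha(K)$, let $z_1=Kq$ and $z_2=\psi(z_1)$. Take the cycle $(1-z_1,\,1-z_2,\,1)$. The values are $1-z_2/z_1,\,1,\,0,\,-Kq$, and $x_2\le p-1/K$ by \eqref{eq:alpha}.
\end{itemize}
In each case the first difference quotient equals $K$, and the other two lie in $[-K,0)$. Proposition~\ref{prop:tool}(1) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
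(1) By (D1), Proposition~\ref{prop:three} and reflection, all periods are possible exactly when $K\ge1+\sqrt3$ and at least one of $m$ and $1-m$ lies in $[\omega,1-\alpha]$.

We check that $\alpha\le\omega$. Since $\omega\ge p_0/(K-1)$, it suffices to show that
\[
\sqrt{5K^2-2K+1}\le3K-3+\frac2{K+1}.
\]
At $K=1+\sqrt3$ both sides equal $4+\sqrt3$. For larger $K$ the left side has derivative less than $\sqrt5$, and the right side has derivative greater than $\frac52$. So the inequality holds.

Consequently, if $m\in[\omega,1-\alpha]$, then $\omega\le m\le1-m\le1-\omega\le1-\alpha$. The condition therefore reduces to $1-m\in[\omega,1-\alpha]$, as claimed.

(2) Put $N(x)=(p-x)/p$ for $x\le p$ and $N(x)=(x-p)/q$ for $x\ge p$. For $x=p-z<p$ we have
\begin{equation}\label{eq:over}
F(x)-p\le z\bigl(K(q+z)-1\bigr),
\end{equation}
with equality if $s(x)=Kz$. Let $K<1/(pq)$. Then $K(q+z)<1/p$ for small $z$, so the right-hand side is less than $zq/p$. Since also $F(x)>x$, we get $N(F(x))<N(x)$. The same holds to the right of $p$ by reflection. So $N$ strictly decreases along trajectories in $\{0<N\le\eta\}$ for some $\eta>0$. By continuity and compactness these trajectories converge to $p$.

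(3) Let $K\ge1/(pq)\ge4$. By \eqref{eq:chain}, $\alpha(K)\le1/K\le m$ and $\omega(K)\le p_0<\frac12$. So part (1) gives a $K$-protocol with a $3$-cycle $O$. Choose $\eps$ with $0<\eps<\min_O|s|$ and replace $s$ by
\[
\tilde s(x)=\sgn(p-x)\max\bigl\{|s(x)|,\,\min\{K|x-p|,\eps\}\bigr\}.
\]
This is again the response of an innovative $K$-protocol. It agrees with $s$ on $O$, so (D1) applies to it.

Near $p$ we have $\tilde s(x)=K(p-x)$, so \eqref{eq:over} is an equality. Its right-hand side now exceeds $zq/p$. With the reflected inequality, this shows that $N(F(x))>N(x)$ on $\{0<N\le\eta\}$ for some $\eta>0$. By continuity and compactness every trajectory leaves this set, so $p$ is repelling.
\end{proof}

\section{Proofs from Section~\ref{sec:imit}}\label{app:imit}

In this appendix $w(x)=x(1-x)$ and $k=Kpq$. Since $0$ and $1$ are fixed, every cycle of period greater than one lies in $(0,1)$.

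\begin{proof}[Proof of Theorem~\ref{thm:imit}]
(1) Let $x<p<y$ be a $2$-cycle, and write $p=(1-\lambda)x+\lambda y$. The bound $|s(\xi)|\le K|\xi-p|$ gives $w(x)\ge1/(K\lambda)$ and $w(y)\ge1/(K(1-\lambda))$. By strict concavity,
\[
pq>(1-\lambda)w(x)+\lambda w(y)\ge\frac1K\Bigl(\frac{1-\lambda}{\lambda}+\frac{\lambda}{1-\lambda}\Bigr)\ge\frac2K.
\]
So there is no $2$-cycle when $k\le2$, and by (D2) every trajectory converges to a fixed point. A trajectory that stays in $(0,1)$ cannot converge to $0$ or $1$, because $F(x)>x$ on $(0,p)$ and $F(x)<x$ on $(p,1)$.

(2) and (3). For $\gamma>1$ and $\beta>0$ define a map on $[-\gamma^2,\gamma]$ by
\[
\varphi(t)=\begin{cases}\gamma+\beta(t+1)&\text{for }t\le-1,\\-\gamma t&\text{for }t\ge-1.\end{cases}
\]
Suppose that $\varphi(-\gamma^2)\ge-1$. Then $\varphi$ is a self-map, and $\varphi(t)-t$ has the sign of $-t$. Suppose also that $\max\{\gamma+1,|\beta-1|\}<k$. For small $\eps>0$ put
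\[
s(p+\eps t)=\frac{\eps(\varphi(t)-t)}{w(p+\eps t)},\qquad t\in[-\gamma^2,\gamma],
\]
and extend $s$ to $[0,1]$ by constants. On the nonconstant part, $s'=(\varphi'-1)/(pq)+O(\eps)$. For small $\eps$ this is the response of an imitative $K$-protocol, which is monotone if $\beta<1$. Its update map satisfies $F(p+\eps t)=p+\eps\varphi(t)$. In particular $F'(p)=-\gamma<-1$, so $p$ is repelling.

For (2), choose $1<\gamma<\min\{k-1,\frac32\}$ and $1/\gamma<\beta<1$. Then $\varphi(-\gamma^2)>\gamma-\gamma^2+1>0$. So $\varphi$ maps $[-\gamma^2,0]$ onto $[0,\gamma]$, and $\varphi^2$ maps $[-\gamma^2,0]$ into itself with slopes $-\gamma\beta$ and $\gamma^2$. Both have modulus greater than one. By (D4) and (D1), $F$ is Li--Yorke chaotic. An absolutely continuous invariant measure for $F$ is obtained from one for $F^2$ as in Lemma~\ref{lem:implant}.

For (3), choose $\gamma=k_0-1$ and $\beta=1/(\gamma-1)=k_0+1$. Then $\gamma+1=\beta-1=k_0<k$. The map $\varphi$ has the $3$-cycle $-1\mapsto\gamma\mapsto-\gamma^2\mapsto-1$, and (D1) applies.

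Part (4) is Lemma~\ref{lem:imit3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imit3}]
By reflection we may assume that the cycle is increasing, so that $x_1<x_2<p<x_3$. Put $v=x_3-x_2$ and write
\[
x_1=p-(y+u)v,\qquad x_2=p-yv,\qquad x_3=p+zv,
\]
where $u,y,z>0$ and $y+z=1$. Let $W_i=w(x_i)/(pq)$. Then
\[
s(x_1)=\frac{uv}{pqW_1},\qquad s(x_2)=\frac{v}{pqW_2},\qquad s(x_3)=-\frac{(1+u)v}{pqW_3}.
\]
The Lipschitz condition gives
\begin{equation}\label{eq:i1}
ky\ge\frac1{W_2},\qquad kz\ge\frac{1+u}{W_3},\qquad u\Bigl(k+\frac1{W_1}\Bigr)\ge\frac1{W_2}.
\end{equation}
We have $w(p+vt)/(pq)=1+\mu t-\nu t^2$, where $\mu=v(q-p)/(pq)$ and $\nu=v^2/(pq)>0$. Therefore
\begin{equation}\label{eq:i2}
zW_2+yW_3=1-\nu yz,\qquad W_2-W_1=u\Bigl(\frac{1-W_2}{y}+\nu(y+u)\Bigr).
\end{equation}
The first two inequalities in \eqref{eq:i1} and the first identity in \eqref{eq:i2} give
\[
k(1-\nu yz)\ge\frac zy+(1+u)\frac yz\ge2\sqrt{1+u}.
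\]
Since $1/(yz)=2+y/z+z/y$, we deduce that
\begin{equation}\label{eq:i3}
u\le\frac{k^2}4-1,\qquad\frac1{yz}\le k+2,\qquad\nu\le\Bigl(1-\frac2k\Bigr)(k+2).
\end{equation}
A $K$-protocol is also a $K'$-protocol for every $K'>K$. So it suffices to reach a contradiction for $k=\frac94$, and for $k=k_0$ when $p=\frac12$.

\emph{The case $k=\frac94$.} By \eqref{eq:i3}, $u\le\frac{17}{64}$, $\nu\le\frac{17}{36}$ and $yz\ge\frac4{17}$. The last bound gives $\frac38<y<\frac58$. Hence
\[
\frac uy\le\frac{17}{24},\qquad u\nu(y+u)\le\frac{17}{64}\cdot\frac{17}{36}\cdot\frac{57}{64}<\frac18.
\]
Treating the cases $W_2\ge1$ and $W_2<1$ separately in \eqref{eq:i2}, we get
\[
W_1\ge\min\Bigl\{W_2-\frac18,\ \frac{41W_2-20}{24}\Bigr\}.
\]
Next we bound $W_2$. On one side, $W_2\ge1/(ky)>\frac23$. On the other, $zW_2\le1-yW_3$ and $W_3\ge1/(kz)$ give
\[
W_2\le\Bigl(1+\frac yz\Bigr)\Bigl(1-\frac{y}{kz}\Bigr)\le\frac{(k+1)^2}{4k}=\frac{169}{144}.
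\]
The third inequality in \eqref{eq:i1} now yields
\[
\frac{64}{17}\le\frac1u\le kW_2+\frac{W_2}{W_1}\le\Phi(W_2),\qquad
\Phi(t)=\frac{9t}4+\max\Bigl\{\frac{8t}{8t-1},\,\frac{24t}{41t-20}\Bigr\}.
\]
The function $\Phi$ is convex on $[\frac23,\frac{169}{144}]$. Its values at the endpoints are
\[
\frac32+\frac{24}{11}<3.69\qquad\text{and}\qquad\frac{169}{64}+\frac{169}{151}<3.76.
\]
Since $\frac{64}{17}>3.76$, this is a contradiction.

\emph{The case $p=\frac12$ and $k=k_0$.} Here $\mu=0$, so $W_1=1-\nu(y+u)^2$, $W_2=1-\nu y^2$ and $W_3<1$. Since $k^2=k+3$, \eqref{eq:i3} gives
\[
u\le\frac{k-1}4<\frac13,\qquad\nu\le\frac{k-1}k<\frac35.
\]
By \eqref{eq:i1}, both $y$ and $z$ exceed $1/k$. So $y<\frac35$, $y+u<1$ and $W_1>\frac25$. Put $e_i=1/W_i-1>0$. Then
\[
\frac{e_1}{e_2}=\Bigl(1+\frac uy\Bigr)^2\frac{W_2}{W_1}<\frac52\Bigl(1+\frac k3\Bigr)^2<8.
\]
Adding the first two inequalities in \eqref{eq:i1} gives $u\le k-2-e_2$. The third inequality, together with $(k+1)(k-2)=1$, then gives
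\[
1+e_2\le u(k+1)+ue_1\le1-(k+1)e_2+\tfrac83e_2<1.
\]
This is a contradiction.
\end{proof}

\end{document}
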